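# Online combination of ranking models on adaptive grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider learning the weights of a ranking ensemble from $M$ evaluations per round in a non-stationary environment. The reward of a round is an arbitrary bounded function of the weights, and only the cumulative reward is assumed to have any structure. First, we give a hierarchical algorithm with regret $\tilde O(\sqrt T+T^{(z+1)/(z+2)}M^{-1/(z+2)})$ against an adaptive adversary. Here $z$ is the near-optimality dimension of the cumulative reward at times $2,4,8,\dots,T$. This is the optimal rate of the stationary problem. Even for $M=1$, it improves polynomially on the known adversarial zooming bound, while dropping its Lipschitz assumption on individual rounds. For $M\ge2$, the rate is attained without knowing the smoothness, and a drifting optimum can be tracked. Secondly, we show that non-stationarity has an exponential price in the number of base rankers. Even if the expected cumulative NDCG is smooth and strongly concave at all times, every black-box algorithm has linear regret unless it makes exponentially many evaluations.

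**Keywords** Ranking combination · Online learning · Black-box optimization · Adaptive discretization

## 1 Introduction

A recommender system usually merges the scores of several rankers, and the weights have to be learned while the users and the base models change. In a single round, a ranking measure such as NDCG is a step function of the weights. Only its sum over many rounds has a recognizable shape.

Frigó and Kocsis (2022) built their analysis on this observation. Assuming regularity of the cumulative reward alone, they proved that exponential weighting on a uniform grid (LAG) has regret $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$ with $d+1$ rankers. In their experiments the uniform grid was too coarse, and they left open whether hierarchical methods for stationary bandits can be adapted to non-stationary rewards. They also found that the cumulative reward appeared unimodal, and that a local search without guarantees scaled well with the number of rankers.

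Both findings lead to the same question. *If only the cumulative reward is well behaved, can one learn as fast as in a stationary environment?* We show that the answer is yes for the dependence on $T$ and $M$, and no for the dependence on $d$.

The positive result rests on the following idea. If the learner has earned much more than a region of the weight space, it can spend this lead on discretizing the region coarsely. This remains safe even if the region later becomes optimal. The resulting algorithm needs structure at only $\lceil\log_2T\rceil$ time points, and it pays nothing for the movement of the optimum between them.

The negative result uses a ranking problem with two items and a single change point. It shows that concavity of the cumulative reward cannot, by itself, justify a guarantee that is polynomial in the number of rankers.

Sect. 2 reviews earlier work and Sect. 3 defines the problem. The algorithms are given in Sect. 4 and their guarantees, with the lower bounds, in Sect. 5. Sect. 6 concludes. All proofs are in the Appendix.

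## 2 Related research

Uniform discretization is optimal for Lipschitz bandits in the worst case (Kleinberg 2005). For stationary rewards, adaptive discretization replaces $d$ by a near-optimality dimension $z$ (Kleinberg et al. 2008; Bubeck et al. 2011). Grill et al. (2015) and Bartlett et al. (2019) remove the need to know the smoothness, and Gabillon et al. (2020) allow non-stationary rewards. These three papers bound the error of a final recommendation. For cumulative regret with one evaluation per round, adaptation to unknown smoothness is impossible (Locatelli and Carpentier 2018; Hadiji 2019).

The closest work is that of Podimata and Slivkins (2021). They obtain a zooming bound against an oblivious adversary whose expected reward is Lipschitz in every round, in a known metric. Their dimension measures the *union over time* of the near-optimal sets, so it grows when the optimum moves. We count each of $\lceil\log_2T\rceil$ such sets separately, and assume nothing about individual rounds. Lipschitz rewards in each round are also assumed by Nguyen et al. (2025) for dynamic regret, and by Eldowa et al. (2026) for two-point feedback.

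Regret $\mathrm{poly}(d)\tilde O(\sqrt T)$ is attainable when the mean reward is stationary and concave (Agarwal et al. 2013), or when every round is concave (Bubeck et al. 2017). Garber et al. (2020) require convexity only of the cumulative loss, with gradient feedback and rounds in random order.

We borrow several tools. Within an epoch we combine the sampling scheme of Seldin et al. (2014) with the bonus of Exp3.P (Auer et al. 2002). Opening the best cells depth by depth follows Bartlett et al. (2019). Negative regret is used to pay for restarts by Hazan and Li (2016) and Bubeck et al. (2017). Lu et al. (2024) use a second evaluation to obtain regret bounds on intervals for finitely many arms.

## 3 Problem setup

There are $T\ge2$ rounds. In round $t$, the following happens.

1. The environment chooses $r_t:\Theta\to[0,1]$, possibly depending on the earlier rounds.
2. The learner, without seeing $r_t$, plays $\theta_t\in\Theta$. It collects and observes $r_t(\theta_t)$.
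3. The learner observes $r_t$ at up to $M-1$ further points.

The learner receives no other information. We write $R_t=\sum_{\tau\le t}r_\tau$ and $A_t=\sum_{\tau\le t}r_\tau(\theta_\tau)$.

For ranking combination, $\Theta=[0,1]^d$ and the $d+1$ rankers have weights $(\theta,1)$. Items are sorted by their weighted score, and $r_t(\theta)$ is the NDCG of the resulting list. Up to scaling, $d+1$ such cubes cover all convex combinations.

We fix a hierarchical partition of $\Theta$ of depth $H\ge1$. The root is $\Theta$, and each cell of depth less than $H$ is split into at most $b$ children. Every cell $v$ has a grid point $q_v\in v$. On the cube we use dyadic subcubes and $H=O(\log T)$.

Let $J=\lceil\log_2T\rceil$. The *checkpoints* are $t_j=\min(2^j,T)$ for $1\le j\le J$, and $t_0=0$. *Epoch* $j$ consists of rounds $t_{j-1}+1,\dots,t_j$.

**Property 1** (Smoothness at checkpoints) *Let $\xi\ge0$ and $1\ge\omega_0\ge\dots\ge\omega_H>0$, with $\omega_H\le T^{-1/2}$. There are functions $F_j:\Theta\to[0,t_j]$, with gap functions $\Delta_j=(\sup F_j-F_j)/t_j$, such that for $1\le j\le J$,*

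$$|R_{t_j}(q_v)-F_j(q_v)|\le\xi\quad\text{for every cell }v,\tag{1}$$

$$\Big|\sqrt{\Delta_j(\theta)}-\sqrt{\Delta_j(\theta')}\Big|\le\sqrt{\omega_k}\quad\text{whenever }\theta,\theta'\text{ share a cell of depth }k.\tag{2}$$

We bound $\mathfrak R_T=\sup F_J-A_T$. If $F_J$ is uniformly within $\xi$ of $R_T$, this is the usual regret up to $\xi$. If the rounds are independent, one may take $F_j=\mathrm E R_{t_j}$. Then (1) holds with high probability for $\xi=\tilde O(\sqrt T)$, by Hoeffding's inequality.

Condition (2) holds if $\Delta_j$ varies by at most $\omega_k$ on cells of depth $k$, so it covers Lipschitz and Hölder functions. It also covers quadratic peaks. If $\Delta_j$ extends to a nonnegative function on $\mathbb R^d$ with $L$-Lipschitz gradient, then $\|\nabla\Delta_j\|^2\le2L\Delta_j$. Hence $\sqrt{\Delta_j}$ is Lipschitz, and $\omega_k=O(4^{-k})$ suffices.

## 4 Limited advice on trees (LAT)

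The algorithm keeps its grid fixed during an epoch. At the end of the epoch, it estimates its lead over each grid point and builds a new grid.

Fix a confidence level $\delta\in(0,1)$. For an integer *width* $W\ge1$, let

$$\alpha_W=\max\Big(1,\frac{2bHW}{M}\Big),\qquad \beta_W=\ln\frac{4bHWJ}{\delta},\qquad B(W)=21\sqrt{\alpha_W\beta_WT}.$$

The function $B$ is increasing and unbounded. It satisfies $B(W)\ge21\sqrt T$ and $B(W+1)\le2B(W)$.

### 4.1 One epoch

Suppose that the grid has $Q\le bHW$ cells. Write $\alpha=\alpha_W$ and $\eta=\sqrt{\beta_W/(\alpha T)}$, and let $w_t$ be uniform at the start of the epoch.

In round $t$ we draw a cell from $p_t=(1-\eta\alpha)w_t+\eta\alpha/Q$ and play its grid point. As in LAG, we also evaluate $\min(M,Q)-1$ other cells, drawn uniformly without replacement. Let $\mathbb I_t(v)$ indicate that $v$ is evaluated, and let $o_t(v)$ be the conditional probability of this event. We set

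$$\hat r_t(v)=\frac{r_t(q_v)\mathbb I_t(v)}{o_t(v)},\qquad \tilde r_t(v)=\hat r_t(v)+\frac{\eta}{o_t(v)},\qquad w_{t+1}(v)\propto w_t(v)e^{\eta\tilde r_t(v)}.$$

The *lead* over $v$ in epoch $j$ and its estimate are

$$\ell_j(v)=\sum_t\big(r_t(\theta_t)-r_t(q_v)\big),\qquad \hat\ell_j(v)=\sum_t\big(r_t(\theta_t)-\hat r_t(v)\big),$$

with sums over the epoch. In the degenerate case $\eta\alpha>1/4$, we play arbitrarily and set $\hat\ell_j=0$.

### 4.2 Rebuilding the grid

**Algorithm 1: LAT**

1. Set $\hat S_0\equiv0$. For $j=1,\dots,J$, perform steps 2–5.
2. Define $\mathrm{score}_j(v)=\min_{\theta\in v}\hat S_{j-1}(\theta)$, and make the root a candidate.
3. For $k=0,\dots,H-1$, open the $W$ candidates of depth $k$ with the smallest scores, or all of them if there are fewer. The children of opened cells become candidates.
4. The unopened candidates form the grid, which partitions $\Theta$. Run epoch $j$ on it.
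5. Set $\hat S_j(\theta)=\hat S_{j-1}(\theta)+\hat\ell_j(v_j(\theta))$, where $v_j(\theta)$ is the grid cell containing $\theta$.

The grid has at most $bHW$ cells. No region is ever discarded, and the only parameter to choose is $W$.

If $\omega$ is known, the width can be chosen from the data. Let $\gamma=1/(32J)$ and $x_+=\max(x,0)$. We call the grid of epoch $j$ *$E$-certified* if each of its cells $v$, of depth $k$, satisfies

$$t_j\omega_k\le E+\gamma^2\,\mathrm{score}_j(v)_+.\tag{3}$$

In words, the discretization error of a cell is at most $E$ plus a small fraction of the estimated lead over it. *Self-tuned* LAT uses, in each epoch, the smallest $W$ whose grid is $B(W)$-certified. Such a width exists because $T\omega_H\le\sqrt T$.

### 4.3 Removing the parameters (LAT+)

Let $M\ge2$. A *block* of scale $s$ is a set of rounds $\{a2^s+1,\dots,\min((a+1)2^s,T)\}$ with integer $a\ge0$. For every $s\le J$ and every power of two $W\le2TM$, LAT+ runs a copy of LAT with width $W$ and $M-1$ evaluations. The copy is restarted on each block of scale $s$, with the block length as its horizon. On a block of length one it plays arbitrarily. There are $m=O(\log^2(TM))$ copies, each with confidence level $\delta/(2mT)$.

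In round $t$, each copy $i$ proposes a point $\theta_{t,i}$ and its further evaluation points. LAT+ plays the proposal of a copy drawn from a distribution $\pi_t$. It also draws an independent uniform index $i_t$ and makes the evaluations requested by copy $i_t$. All other copies are told that their rewards were zero.

The distribution $\pi_t$ is updated with the vector $y_t(i)=\mathbb 1\{i=i_t\}\,r_t(\theta_{t,i})$, using the expert algorithm of Jun et al. (2017). For any vectors $y_t\in[0,1]^m$, that algorithm guarantees

$$\sum_{t\in I}\big(y_t(i)-\langle\pi_t,y_t\rangle\big)=O\big(\sqrt{|I|\ln(mT)}\big)\tag{4}$$

for every interval $I$ and every $i$.

## 5 Theoretical properties

Let $\Lambda=6144J^2$. Let $n_{j,k}$ be the number of cells of depth $k$ that meet $\{\Delta_j\le\Lambda\omega_k\}$. For $\varepsilon>0$, define

$$\mathcal N(\varepsilon)=\max\{n_{j,k}:\ \omega_k>\varepsilon,\ t_j\ge\omega_k^{-2}\},$$

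with $\mathcal N(\varepsilon)=1$ if no pair qualifies.

A gap function $\Delta$ has *dimension* $z$, with constants $C$ and $C'$, if $\{\Delta\le c\,\omega_k\}$ meets at most $Cc^{C'}\omega_k^{-z}$ cells of depth $k$, for all $k$ and all $c\ge1$. For geometrically decreasing $\omega_k$, this is the usual near-optimality dimension. The notation $\tilde O$ hides powers of $b$, $H$ and $\log(TM/\delta)$, and may depend on $C$ and $C'$.

### 5.1 Upper bounds

**Theorem 1** *Let $M\ge1$. For either version of LAT, with probability at least $1-\delta$, the following holds for every $\varepsilon>0$ and every choice of $\omega,\xi,F_j$ satisfying Property 1.*

*(a) If LAT has fixed width $W\ge\mathcal N(\varepsilon)$, then*
$$\mathfrak R_T\le152J^2\max\{\varepsilon T,\ \xi,\ B(W)\}.$$

*(b) If LAT is self-tuned with this $\omega$, then*
$$\mathfrak R_T\le304J^2\max\{\varepsilon T,\ \xi,\ B(\mathcal N(\varepsilon))\}.$$

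The functions $F_j$ may be chosen in hindsight. Taking $\varepsilon=(TM)^{-1/(z+2)}$ gives the rate announced in the abstract.

**Corollary 1** *If $\Delta_1,\dots,\Delta_J$ have dimension $z$ with common constants, then self-tuned LAT satisfies, with probability at least $1-\delta$,*

$$\mathfrak R_T=\tilde O\Big(\xi+\sqrt T+T^{\frac{z+1}{z+2}}M^{-\frac1{z+2}}\Big).\tag{5}$$

Lipschitz functions have $z\le d$, which recovers the rate of LAG. Smooth functions with a bounded number of quadratic interior peaks have $z=0$. For these, the regret is $\tilde O(\xi+\sqrt T)$ in every fixed dimension, however the peaks move.

In the setting of Podimata and Slivkins (2021) on the cube, each set counted by $\mathcal N$ lies in their union of near-optimal sets, up to logarithmic factors in the threshold. The difference can be polynomial. Take $r_t(\theta)=1-(\theta-t/T)^2$ on $[0,1]$. During the second half of the episode, the maximizer of $R_t$ sweeps an interval of length $1/4$. Their dimension is therefore one, and their bound is $\tilde O(T^{2/3})$, the same as for a uniform grid. Corollary 1 gives $\tilde O(T^{3/5})$ with the Lipschitz modulus $\omega_k=2^{-k}$, and $\tilde O(\sqrt T)$ with $\omega_k=4^{-k}$. Our bounds are unchanged if the rounds are altered in any way that preserves the sums at the checkpoints.

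With a second evaluation, no prior knowledge is needed.

**Theorem 2** *Let $M\ge2$. With probability at least $1-\delta$, LAT+ has the following guarantee on all blocks simultaneously. If the rewards of a block of length $n\ge2$, viewed as a separate episode, satisfy Property 1, then for every $\varepsilon>0$ the regret on that block is*

$$\tilde O\Big(\varepsilon n+\xi+\sqrt{n\,(1+\mathcal N(\varepsilon)/M)}\Big).$$

The whole episode is a block, so LAT+ attains (5) for the best $\omega$ in hindsight. By the result of Locatelli and Carpentier (2018), the condition $M\ge2$ cannot be dropped. Shorter blocks give a guarantee against a moving optimum.

**Corollary 2** *Let $M\ge2$, and let the rewards be independent with means $f_t$. Suppose that all gap functions $\sup f_t-f_t$ satisfy (2) and have dimension $z$, with common $\omega$ and common constants. Let $V=\sum_{t\ge2}\|f_t-f_{t-1}\|_\infty$. With probability at least $1-2\delta$, LAT+ satisfies*

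$$\sum_{t=1}^T\sup f_t-A_T=\tilde O\Big(\sqrt T+T^{\frac{z+1}{z+2}}M^{-\frac1{z+2}}+T^{\frac23}V^{\frac13}+T^{\frac{z+2}{z+3}}(V/M)^{\frac1{z+3}}\Big).$$

### 5.2 Lower bounds

The last term of (5) is needed already for stationary rewards, by a standard argument. The checkpoints also cannot be much sparser.

**Proposition 1** *Let $\Theta=[0,1]^d$, $\omega_k=2^{-k}$, and let $T$ be even. For every algorithm, there are environments with independent rewards and 1-Lipschitz means that have the following properties. All constants depend only on $d$.*

*(a) For each $z\in\{1,\dots,d\}$: the mean is stationary, its gap function has dimension $z$, and the expected regret is $\Omega(T^{(z+1)/(z+2)}M^{-1/(z+2)})$.*

*(b) For each integer $8\le n\le(TM)^{1/(d+2)}$: the gap function of $\mathrm ER_t/t$ has dimension zero for $t=T$ and for all $t\le T/(20n)$, and the expected regret is $\Omega(\sqrt{n^dT/M})$.*

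For the largest $n$, part (b) gives the rate of LAG. Thus a sharp peak in the final cumulative reward alone does not allow any improvement on the uniform grid.

The factors hidden in (5) grow exponentially with $d$, even when $z=0$. One might hope to avoid this by local search when the cumulative reward is concave. The next theorem rules this out.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $d$ and $T$ be even, and let $TM\le ce^{cd}$. For every algorithm, there is an environment with $d+1$ base rankers, two items and NDCG rewards such that:*

1. *the rounds are independent, and their distribution changes only once;*
2. *for every $t$, $\mathrm ER_t$ is the restriction of a smooth, strongly concave function on $\mathbb R^d$, with condition number at most $100$ and maximizer in the interior of $[0,1]^d$;*
3. *the expected regret is at least $cT$.*

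Without the change point, $\mathrm{poly}(d)\tilde O(\sqrt T)$ regret is attainable with $M=1$ (Agarwal et al. 2013).

## 6 Conclusions

We have shown that smoothness of the cumulative reward at logarithmically many time points suffices for the stationary zooming rate against an adaptive adversary. This answers the question of Frigó and Kocsis about hierarchical grids. Our smoothness condition is stronger than theirs, which concerns only the optimum at the final time, but it likewise requires no regularity of individual rounds. We have also shown that exponential dependence on the number of rankers is unavoidable, even for strongly concave cumulative rewards.

We have not optimized the constants or tested the algorithms, and the degree of the logarithmic factor in (5) can grow with $d$. Theorem 3 concerns black-box access, and it does not apply to methods that inspect the item scores.

## A Proof of regret upper bounds

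We first show that the leads are estimated up to a constant factor. We then show that certified grids preserve the lead, and that a sufficient width produces certified grids.

### A.1 Estimating the lead

**Lemma 1** *With probability at least $1-\delta$, in every epoch $j$ and for every grid cell $v$,*

$$\ell_j(v)\ge-B,\qquad \tfrac12\ell_j(v)-B\le\hat\ell_j(v)\le\tfrac32\ell_j(v)+B,$$

*where $B=B(W)$ and $W$ is the width used in that epoch.*

*Proof* Condition on the history before the epoch, and omit the index $j$. Let $\beta=\beta_W$ and $u=\beta/\eta=\eta\alpha T$, so that $B=21u$. If $\eta\alpha>1/4$, then $B>5T$ and the claim is trivial. Otherwise,

$$o_t(v)\ge2\eta,\qquad\sum_v\frac{p_t(v)}{o_t(v)}\le\alpha.\tag{6}$$

Indeed, for $M=1$ we have $o_t=p_t\ge\eta\alpha/Q$ and $\alpha\ge2Q$. For $M\ge2$ we have $o_t\ge1/\alpha\ge4\eta$.

Let $X_t$ be martingale differences with $\nu X_t\le1$ for some $\nu>0$. Since $e^x\le1+x+x^2$ for $x\le1$, with probability at least $1-e^{-\beta}$,

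$$\sum_tX_t\le\nu\sum_t\mathrm E_tX_t^2+\beta/\nu.$$

We use this inequality in three ways. Let $A$ be the reward collected in the epoch, and let $U(v)=\sum_t1/o_t(v)$.

First, take $X_t=\pm(\hat r_t(v)-r_t(q_v))$ and $\nu=\eta/3$. This gives

$$|\hat\ell(v)-\ell(v)|\le\eta U(v)/3+3u.\tag{7}$$

Secondly, $Y_t=\langle p_t,\hat r_t\rangle$ lies in $[0,\alpha]$ and has the same conditional mean as $r_t(\theta_t)$. The difference of the two has second moment at most $2\alpha$. Taking $\nu=\eta$ gives $\sum_tY_t\le A+3u$.

Thirdly, $Z_t=\eta\sum_vp_t(v)\mathbb I_t(v)/o_t(v)^2$ lies in $[0,\alpha/2]$ and has conditional mean at most $\eta\alpha$. Its second moment is thus at most $\alpha/8$. Taking $\nu=\eta$ gives $\sum_tZ_t\le3u$.

The total failure probability is at most $(2Q+2)e^{-\beta}\le\delta/J$.

By (6), we have $\eta\tilde r_t\le1$, $\langle p_t,\tilde r_t\rangle\le Y_t+\eta\alpha$ and $\eta\langle p_t,\tilde r_t^2\rangle\le2Z_t+\eta^2\alpha$. The usual exponential weights inequality, together with $(1-\eta\alpha)w_t\le p_t$, yields

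$$(1-\eta\alpha)\sum_t\tilde r_t(v)\le\frac{\ln Q}{\eta}+\sum_t\langle p_t,\tilde r_t\rangle+\eta\sum_t\langle p_t,\tilde r_t^2\rangle\le A+12u.$$

Since $A\le T$ and $\eta\alpha\le1/4$, it follows that $\sum_t\tilde r_t(v)\le A+18u$. Equivalently,

$$0\le\eta U(v)\le\hat\ell(v)+18u.$$

Inserting this in (7) gives $|\hat\ell-\ell|\le\hat\ell/3+9u$. Hence $\ell\ge\frac23\hat\ell-9u\ge-21u$ and $\hat\ell\le\frac32\ell+14u$. Finally, $\hat\ell\ge\frac34\ell-\frac{27}4u\ge\frac12\ell-12u$. A union bound over the epochs completes the proof. ∎

### A.2 Proof of Theorem 1

The rest of the argument is deterministic on the event of Lemma 1. Fix $E\ge\max\{\varepsilon T,\xi,B(1)\}$. Call an epoch *good* if its grid is $E$-certified and its width $W$ satisfies $B(W)\le E$.

With $F_0=0$, define

$$D_i=A_{t_i}-F_i,\qquad\rho_i=-\inf D_i,\qquad G_i=D_i+\rho_i,\qquad S_i(\theta)=\sum_{h\le i}\ell_h(v_h(\theta)).$$

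Thus $D_i$ is the lead over $F_i$, and $S_i$ is its discretized version. Moreover, $\rho_J=\mathfrak R_T$, $G_0=0$, and $G_i=t_i\Delta_i$ for $i\ge1$.

**Lemma 2** *If epochs $1,\dots,j$ are good, then $\rho_j\le152J^2E$, and for all $\theta$,*

$$G_j(\theta)\le3\hat S_j(\theta)_++310J^2E.\tag{8}$$

*Proof* Let $\bar\rho=\max_{0\le i\le j}\rho_i$, which is finite and nonnegative. Fix $\theta$ and $n\le j$, and put

$$X=S_n(\theta)+JE,\qquad e=\max_{i\le n}|S_i(\theta)-D_i(\theta)|.$$

Each epoch lead is at least $-E$. Therefore $X\ge0$, and $S_i(\theta)\le X$ for $i\le n$. By Lemma 1 and the definitions, for $i\le n$,

$$\hat S_i(\theta)\le\tfrac32X+JE,\qquad G_i(\theta)\le X+e+\bar\rho.\tag{9}$$

Consider an epoch $i\le n$, and let $v=v_i(\theta)$ have depth $k$. For $h\in\{i-1,i\}$, condition (2) gives

$$|F_h(\theta)-F_h(q_v)|\le2\sqrt{G_h(\theta)t_h\omega_k}+t_h\omega_k\le\gamma G_h(\theta)+2t_i\omega_k/\gamma.$$

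Since $\mathrm{score}_i(v)\le\hat S_{i-1}(\theta)$, (3) and (9) give $t_i\omega_k\le E+\gamma^2(\frac32X+JE)$. Using (1) at both ends of the epoch,

$$\big|\ell_i(v)-(D_i(\theta)-D_{i-1}(\theta))\big|\le2E+2\gamma(X+e+\bar\rho)+\frac{4E}{\gamma}+6\gamma X+4\gamma JE.$$

We sum over at most $J$ epochs and use $\gamma=1/(32J)$. This gives $e\le X/4+(e+\bar\rho)/16+131J^2E$, and so

$$e\le\tfrac4{15}X+\tfrac1{15}\bar\rho+140J^2E.\tag{10}$$

The accumulated discretization error is thus only a fraction of the lead, up to the last two terms. In particular,

$$D_n(\theta)\ge X-JE-e\ge-\bar\rho/15-141J^2E.$$

This holds for all $\theta$ and all $n\le j$. Hence $\bar\rho\le\bar\rho/15+141J^2E$, and $\bar\rho\le152J^2E$.

Now take $n=j$. By (9) and (10), $G_j(\theta)\le\frac{19}{15}X+303J^2E$. By Lemma 1, $X\le2\hat S_j(\theta)+3JE$. Together these give (8). ∎

**Lemma 3** *Let $0\le j<J$, and suppose that epochs $1,\dots,j$ are good. Then any width $W\ge\mathcal N(\varepsilon)$ gives an $E$-certified grid for epoch $j+1$.*

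*Proof* For $j=0$, we have $t_1\omega_k\le2\le E$. Let $j\ge1$, and suppose that a grid cell of depth $k$ and score $s$ violates (3):

$$t_{j+1}\omega_k>E+\gamma^2s_+.$$

Then $\omega_k>E/T$, so $\omega_k>\varepsilon$ and $k<H$. Since $t_{j+1}\le2t_j$, we also have $t_j\omega_k^2>E^2/(2T)\ge1$. It follows that $n_{j,k}\le\mathcal N(\varepsilon)\le W$.

The cell was not opened, so at least $W+1$ cells of depth $k$ have score at most $s$. By (8), each of them contains a point $\theta$ with

$$t_j\Delta_j(\theta)\le3s_++310J^2E\le3\gamma^{-2}(\gamma^2s_++E)<6\gamma^{-2}t_j\omega_k=\Lambda t_j\omega_k.$$

Thus $n_{j,k}\ge W+1$, a contradiction. ∎

For part (a) of the theorem, take $E=\max\{\varepsilon T,\xi,B(W)\}$. By Lemma 3 and induction, all epochs are good, and Lemma 2 gives the bound.

For part (b), let $W^*$ be the least $W\ge\mathcal N(\varepsilon)$ with $B(W)\ge\max\{\varepsilon T,\xi\}$, and take $E=B(W^*)$. Since $B(W+1)\le2B(W)$,

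$$E\le2\max\{\varepsilon T,\xi,B(\mathcal N(\varepsilon))\}.$$

Suppose that the earlier epochs are good. By Lemma 3, the width $W^*$ passes the self-tuning test. The chosen width $W$ is therefore at most $W^*$, and its grid is $B(W)$-certified, hence $E$-certified. So all epochs are good, and Lemma 2 applies again. ∎

### A.3 Proof of Theorem 2

Copy $i$ faces the rewards $r_t^i=\mathbb 1\{i_t=i\}r_t$. These do not depend on its randomization in round $t$. Thus Theorem 1(a) holds for all copies on all their blocks, with probability at least $1-\delta/2$.

We apply Azuma's inequality with a union bound over all intervals $I$, copies $i$ and cells $v$. With probability at least $1-\delta/2$,

$$\Big|\sum_{t\in I}\big(r_t^i(q_v)-r_t(q_v)/m\big)\Big|+\Big|\sum_{t\in I}\big(m\langle\pi_t,y_t\rangle-r_t(\theta_t)\big)\Big|=\tilde O\big(\sqrt{|I|}\big).\tag{11}$$

Fix a block $I$ of length $n$, and let $F$ be its last reference function in Property 1. If $\mathcal N(\varepsilon)>TM$, the claim is trivial. Otherwise, choose a copy $i$ of the scale of $I$ with $\mathcal N(\varepsilon)\le W\le2\mathcal N(\varepsilon)$.

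By (11), the rewards of this copy satisfy Property 1 with functions $F_j/m$, moduli $\omega_k/m$ and slack $\xi/m+\tilde O(\sqrt n)$. This scaling leaves each $n_{j,k}$ unchanged. At accuracy $\varepsilon/m$, it adds no pairs $(j,k)$ to the definition of $\mathcal N$. Theorem 1(a) and $M-1\ge M/2$ therefore give

$$\sup F-m\sum_{t\in I}y_t(i)=\tilde O\Big(\varepsilon n+\xi+\sqrt{n(1+\mathcal N(\varepsilon)/M)}\Big).$$

By (4) and (11), LAT+ collects at least $m\sum_{t\in I}y_t(i)-\tilde O(\sqrt n)$ on $I$. ∎

### A.4 Proof of Corollary 2

Split the episode into blocks of scale $s$, and let $n=2^s$. Consider a block $I$ with first mean $f$ and variation $V_I$. Take $F_j=t_jf$, with time measured from the start of $I$. With probability at least $1-\delta$, (1) holds on all these blocks with $\xi=nV_I+\tilde O(\sqrt n)$. Also,

$$\sum_{t\in I}\sup f_t\le|I|\sup f+nV_I.$$

Apply Theorem 2 with $\varepsilon=(nM)^{-1/(z+2)}$, noting that a block of length one costs at most one. Summing over the blocks gives

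$$\tilde O\big(nV+Tn^{-1/2}+T(nM)^{-1/(z+2)}\big).$$

The claim follows by choosing $n$ within a factor of two of

$$\min\Big\{T,\ \max\big\{(T/V)^{2/3},\ (T/V)^{\frac{z+2}{z+3}}M^{-\frac1{z+3}}\big\}\Big\}.\qquad∎$$

## B Proof of lower bounds

### B.1 Proof of Proposition 1

Rewards at distinct points and in distinct rounds are independent Bernoulli variables. Write $\theta=(\theta',\theta'')$ with $\theta'\in[0,1]^z$, and divide $[0,1]^z$ into cubes of side $1/h$. For a cube with center $c$, let

$$f_c(\theta)=\tfrac12-\tfrac14\|\theta''\|_\infty+\tfrac14\Big(\tfrac1{2h}-\|\theta'-c\|_\infty\Big)_+.$$

Let $f_\emptyset$ be the same function without the last term.

Consider $T'$ rounds and $P\ge8$ of these cubes, where $Ph^2\ge T'M$. Under $f_\emptyset$, averaging gives a cube with at most $2T'M/P$ evaluations and at most $2T'/P$ plays in expectation. Let $c$ be its center.

Each evaluation in this cube contributes at most $(8h)^{-2}/(3/16)=1/(12h^2)$ to the Kullback–Leibler divergence between the runs under $f_\emptyset$ and $f_c$. The total divergence is therefore at most $1/6$. By Pinsker's inequality, the expected number of plays in the cube under $f_c$ is at most $(1/4+1/\sqrt{12})T'$. Every other play loses at least $1/(8h)$, so

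$$\text{the expected regret on these rounds is at least }T'/(20h).\tag{12}$$

For (a), take $T'=T$, $h=\max\{8,\lceil(TM)^{1/(z+2)}\rceil\}$ and $P=h^z$. The set $\{\Delta\le x\}$ lies in $[0,1]^z\times[0,4x]^{d-z}$, so the gap function has dimension $z$.

For (b), take $z=d$ and $h=\lceil\sqrt{TM/n^d}\rceil\ge n$. Use the $P=n^d$ cubes in $[0,n/h]^d$. The mean reward is:

- $\frac12-\frac14\|\theta\|_\infty$ in the first $\lfloor T/(20n)\rfloor$ rounds;
- $f_c$ in the next $T/2$ rounds;
- $\frac12-\frac14\|\theta-c\|_\infty$ in the remaining rounds.

The first phase carries no information about $c$, so (12) applies to the second. The expected regret against $c$ in the three phases is at least $-T/(80h)$, $T/(40h)$ and $0$. The total is at least $\sqrt{n^dT/M}/160$.

During the first phase, the gap function is $\|\theta\|_\infty/4$. At time $T$, it is at least $\|\theta-c\|_\infty/10$. Both have dimension zero. ∎

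### B.2 Proof of Theorem 3

We use random directions that evaluations are unlikely to detect, a device that goes back to Nemirovski and Yudin (1983). The first phase builds a bowl with a hidden valley. The second phase lowers the far end of the valley while keeping the sum convex. Any point there could be found cheaply if the first phase could be evaluated again, but by then that phase is over.

**The losses.** Let $d=2m$ and $x=2\theta-\mathbf 1\in[-1,1]^d$, and use the norm $|x|^2=\frac1m\sum_{i=1}^dx_i^2$. Draw $v,u\in\{\pm1\}^m$ uniformly and independently, and put

$$y=\frac1m\sum_{i=1}^mv_ix_i,\qquad s=\frac1m\sum_{i=1}^mu_ix_{m+i}.$$

Then $y^2+s^2\le|x|^2$. Set $\mu=1/64$, $\sigma=1/32$, $a=\sigma/4$ and $\tau=\sigma/64$. The losses in the two halves of the episode are

$$g_1(x)=\frac{1+\mu}2|x|^2-\frac14(y+s-\tau)_+^2,\qquad g_2(x)=\frac{y^2}4-ay-\frac18(s-\tau)_+^2.$$

We call the last term of each function its *hidden term*.

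**Convexity of the cumulative loss.** The function $\psi(q)=q^2-(q-\tau)_+^2$ is convex and nonnegative, and $\psi(q)\le2\tau q$ for $q\ge0$. Expanding the squares gives

$$g_1=\frac\mu2|x|^2+\frac{|x|^2-y^2-s^2}2+\frac{(y-s)^2}4+\frac{\psi(y+s)}4,$$

$$g_1+g_2=\frac\mu2|x|^2+\frac{|x|^2-y^2-s^2}2+\frac{(2y-s)^2}8+\frac{\psi(y+s)}4+\frac{\psi(s)}8-ay.\tag{13}$$

Both functions are $\mu$-strongly convex on $\mathbb R^d$, and $g_1\ge0$. The average loss up to any time has the form

$$\lambda g_1+(1-\lambda)g_2=(2\lambda-1)g_1+(1-\lambda)(g_1+g_2),\qquad\lambda\in[\tfrac12,1].$$

Its curvature is at least $\lambda\mu$. Since the hidden terms are concave, its curvature is at most $\lambda(1+\mu)+(1-\lambda)/2\le97\lambda\mu$.

Replacing $x$ by $(yv,su)$ preserves $y$ and $s$ and does not increase $|x|$, so the minimizer has this form. The derivative at the origin has norm at most $(1-\lambda)a\le\lambda a$. Hence the minimizer satisfies $|y|,|s|\le|x|\le a/\mu=1/2$, and it lies in the interior of the cube.

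**Realization by rankings.** Each $g_i$ is a sum of terms $\varphi(q)$, where $q$ is one of $x_1,\dots,x_d,y,s,y+s$. Integrating over the range of $q$ on the cube,

$$-\varphi(q)=\text{const}+\int|\varphi'(\zeta)|\,\mathbb 1\{\varphi'(\zeta)(\zeta-q)>0\}\,d\zeta.$$

For each of $g_1$ and $g_2$, the total mass $\sum_\varphi\int|\varphi'|$ is at most $4$. In each round, independently, choose a term and a threshold $\zeta$ with density $|\varphi'(\zeta)|/4$. Let $\mathcal H_t$ be the corresponding half-space. With the remaining probability, let $\mathcal H_t=\emptyset$. Then $\Pr(x\in\mathcal H_t)=\text{const}-g_i(x)/4$ in phase $i$.

Write $\mathcal H_t=\{\theta:\langle w,\theta\rangle+w_0>0\}$. Give the relevant item the base scores $(w,w_0)$, give the other item zero scores, and break ties against the relevant item. The NDCG is then $r_0+(1-r_0)\mathbb 1_{\mathcal H_t}$, where $r_0\le1/\log_23$ is the value of the second position. The mean reward in phase $i$ is therefa constant minus $(1-r_0)g_i/4$. This proves claims 1 and 2 for every $u$ and $v$.

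**The hidden terms are not observed.** Consider a reference run with the same randomness, in which $\mathcal H_t$ is replaced by $\emptyset$ whenever a hidden term is selected. The half-spaces of hidden terms lie in $\{y+s>\tau\}$ in the first phase, and in $\{s>\tau\}$ in the second. The two runs coincide until an evaluation falls in the respective set.

In the reference run, the points evaluated in the first phase are independent of $(u,v)$. Those evaluated in the second phase are independent of $u$. By Hoeffding's inequality, each falls in the respective set with probability at most $e^{-m\tau^2/4}$. So the probability that this ever happens in the true run is at most

$$p=TMe^{-d\tau^2/8}.$$

**The regret.** On the cube, $g_1\ge0$ and $g_2\ge-a^2-\frac18\mathbb 1\{s>\tau\}$. The expected total loss of the learner is thus at least

$$-\frac T2\Big(\frac{\sigma^2}{16}+\frac p8\Big).$$

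At $x^*=\sigma(v/2,u)$, the second and third terms of (13) vanish. Therefore

$$(g_1+g_2)(x^*)\le\tfrac58\mu\sigma^2+\tau\sigma-\tfrac12a\sigma=-\tfrac{51}{512}\sigma^2\le-\tfrac3{32}\sigma^2.$$

The expected regret against $x^*$, averaged over $u$ and $v$, is at least

$$\frac{(1-r_0)T}8\Big(\frac{\sigma^2}{32}-\frac p8\Big).$$

For a sufficiently small absolute constant $c$, the condition $TM\le ce^{cd}$ implies $p\le\sigma^2/8$, and the bound is at least $cT$. Some fixed pair $(u,v)$ attains at least this average, which proves claim 3. ∎
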